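# Which Posteriors Are Tractable in Bayesian Forests? A Dichotomy for Edges and Ancestor Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ancestor relations in Bayesian networks are regarded as harder to learn exactly than edges. Chen, Meng and Tian (2015) computed their posteriors, under priors that respect Markov equivalence, in time $O(n^25^{n-1})$. Pensar et al. (2020) lowered this to $O(n3^n)$, the cost of the standard algorithm for edges. We ask whether any intrinsic gap remains, and answer the question for networks with at most one parent per node, where edge posteriors take polynomial time. We classify every fixed feature built from edges, ancestor relations and d-separation statements. If the feature satisfies a four-term identity, its posterior takes $O(n^3)$ arithmetic operations. Otherwise it is #P-hard. In particular, $s\rightsquigarrow t$ and $s\rightsquigarrow p\rightsquigarrow t$ are #P-hard even with the uniform prior over forests and the BDeu score on binary observational data. We also show that the posterior of $s\rightsquigarrow t$ has a relative approximation scheme under Markov equivalence and is NP-hard to approximate without it.

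## 1 INTRODUCTION

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG). Read causally, an edge $s\to t$ is a direct influence and a directed path $s\rightsquigarrow t$ is a possibly indirect one. Observational data rarely single out one DAG, so it is natural to report posterior probabilities of such features. Chen, Meng and Tian (2015) argued that the prior should then treat Markov equivalent DAGs alike. They gave exact algorithms for $s\rightsquigarrow t$ and $s\rightsquigarrow p\rightsquigarrow t$ that allow such priors.

Ancestor relations are not modular features, and the first exact algorithms for them were exponentially slower than those for edges. Later work removed most of this gap. For general DAGs it is also difficult to locate the source of the cost, because the marginal likelihood is already #P-hard (Harviainen and Koivisto, 2023).

The comparison becomes sharp when each node has at most one parent. The matrix-tree theorem then gives the marginal likelihood and all edge posteriors in polynomial time, and Markov equivalence turns the posterior into a random spanning tree of an electrical network. We ask: *in this setting, can any ancestor relation be learned as easily as an edge, and exactly which features can?*

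In this paper we give a complete answer for features that concern a fixed set of nodes. One identity separates the polynomial-time features from the #P-hard ones (Theorem 1). Every nonconstant Boolean combination of ancestor relations is hard, even with a standard score computed from data (Theorem 2). Some non-modular features, however, are easy. We also treat approximation (Theorem 3) and obtain a complexity-theoretic converse to a theorem of Kenyon and Wilson on spanning forests (Theorem 4).

## 2 PRELIMINARIES

Let $V=\{1,\dots,n\}$, and let $Pa_i$ be the parent set of $i$ in a DAG $G$. With a structure-modular prior and a decomposable likelihood for the data $D$,

$$P(G,D)=\prod_{i\in V}B_i(Pa_i).$$

We assume that $B_i(Pa_i)=0$ when $|Pa_i|\ge2$, and call the remaining DAGs *forests*. The input consists of rationals $B_i(\emptyset)>0$ and $B_i(\{j\})\ge0$.

Put $w_{ij}=B_j(\{i\})/B_j(\emptyset)$, so that $P(G,D)\propto\prod_{i\to j}w_{ij}$. Forests have no colliders, so two of them are Markov equivalent exactly when their skeletons agree (Verma and Pearl, 1990). Hence $P(G,D)$ *respects Markov equivalence* exactly when $w_{ij}=w_{ji}$ for all $i,j$. We assume this except in Theorem 3(b).

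Add a node $0$, join it to every root of $G$, and put $w_{0i}=1$. Forests now correspond bijectively to undirected spanning trees $T$ on $V\cup\{0\}$, with edges directed away from $0$. In particular, $s\rightsquigarrow t$ means that $s$ lies on the path from $0$ to $t$. For a feature $f$,

$$P(f\mid D)=\frac{Z_f}{Z},\qquad Z_f=\sum_T f(T)\,w(T),\qquad Z=\sum_T w(T),\tag{1}$$

where the weight of an edge set is the product of its edge weights. The denominator $Z$ is a determinant, so computing the posterior is equivalent to computing $Z_f$.

A *network* is a graph with rational edge weights, possibly negative. We write $Z_f(N)$ for the sum in (1) over the spanning trees of a network $N$. All #P-hardness results use polynomial-time Turing reductions.

## 3 PREVIOUS APPROACHES

For general DAGs, Tian and He (2009) computed all edge posteriors in time $O(n3^n)$. Parviainen and Koivisto (2011) handled ancestor relations under order-modular priors. For structure-modular priors, Chen, Meng and Tian (2015) obtained $O(n^25^{n-1})$ for all ancestor relations and $O(n7^{n-2})$ for one relation $s\rightsquigarrow p\rightsquigarrow t$. Pensar et al. (2020) reduced the first bound to $O(n3^n)$, and Koivisto and Röyskö (2020) computed $P(D)$ in $O(2.985^n)$ operations. For trees, Meilă and Jaakkola (2006) and Schwaller et al. (2019) gave polynomial-time Bayesian averaging, including edge posteriors.

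Without Markov equivalence, edges and ancestor relations are easy to separate. If the variable order is known, edge posteriors factorize, while ancestor posteriors include two-terminal reliability in acyclic networks, which is #P-hard (Provan, 1986). Asymmetric weights on forests can encode directed disjoint paths (Fortune et al., 1980). Both arguments force the directions of edges, which symmetric weights cannot do.

The closest work for symmetric weights is by Kenyon and Wilson (2011). They found a seven-term relation among partitions, their Rule 1. They proved that, modulo this relation, the connection probabilities of a random spanning forest are determined by the electrical response of the graph. This is the algebraic content of our tractable case, and Lemma 2 is a short proof of it. They later computed the probability that a tree path visits a given vertex in planar lattices (Kenyon and Wilson, 2015).

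The multiplication of partitions used below appears in Caracciolo et al. (2007), and removing negative weights by interpolation is standard (Valiant, 1979). Our contribution is the classification, whose main step shows that every violation of the seven-term relation is #P-hard.

## 4 BAYESIAN LEARNING OF PATH FEATURES

### 4.1 Path Features and the Exchange Identity

Fix a finite set $K$ of marked nodes and put $K_0=K\cup\{0\}$. All other nodes are *free*. Let $T$ be a tree containing $K_0$, and let $T[K]$ be its set of edges with both ends in $K$.

Group the other edges into *pieces* by repeatedly joining edges that share a free node. The *boundary* of a piece is the set of its nodes in $K_0$. The *trace* of $T$ consists of $T[K]$ and the family of boundaries of size at least two. Each trace is realized by a *standard tree*, which consists of $T[K]$ and, for each boundary, a free hub adjacent to its members.

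A *path feature* is a rational-valued function of the trace. The trace determines which nodes of $K_0$ lie on the path between two nodes of $K_0$. It therefore determines all directed edges and ancestor relations within $K$. It also determines d-separation within $K$, since $S$ d-separates $i$ and $j$ exactly when their path in $T$ meets $S\cup\{0\}$. Every Boolean combination of these statements is thus a path feature.

A *test* is an undirected forest $F$ that contains $K_0$ and has exactly three components, together with four distinct free nodes $a,b,c,d$. The nodes $c,d$ lie in one component, and $a$ and $b$ lie in the other two, one in each. We call $f$ *balanced* if every test satisfies the *exchange identity*

$$f(F+ac+bd)+f(F+ad+bc)=f(F+ab+ac)+f(F+ab+ad).\tag{2}$$

On the left, the route from $a$ to $b$ crosses the third component, once in each direction. On the right, it bypasses that component. Write $\Delta_f(F)$ for the left side minus the right side.

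### 4.2 An Algebra of Partitions

Let $\mathcal A(X)$ be the rational vector space whose basis is the set of partitions of a finite set $X$. For a multigraph $J$ on $X$, let $[J]$ be its partition into components if $J$ is acyclic, and $0$ otherwise. Define

$$[J]\,[J']=[J\uplus J'].$$

For acyclic $J$ and $J'$, the right side depends only on their partitions. We obtain a commutative algebra whose unit is the partition into singletons. It is graded by the number of edges, and it vanishes in degrees at least $|X|$.

Write $x_{ij}$, $x_{ijk}$, and so on, for the partitions with just the indicated nonsingleton block. Thus $x_{ij}^2=0$ and $x_{ij}x_{jk}=x_{ijk}$. We embed $\mathcal A(X-v)$ in $\mathcal A(X)$ by making $v$ a singleton.

Define a linear map $\partial_v:\mathcal A(X)\to\mathcal A(X-v)$ that deletes $v$ from its block, and returns $0$ if $v$ is a singleton. These maps commute. For $\alpha\in\mathcal A(X-v)$ and $p\ne v$,

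$$\partial_v\alpha=0,\qquad \partial_v(\alpha\beta)=\alpha\,\partial_v\beta,\qquad \partial_v(x_{vp}\beta)=\beta|_{v\to p}.\tag{3}$$

For the second rule, represent each partition in $\beta$ by a forest in which $v$ is a leaf or is isolated. The third rule is contraction of the edge $vp$: rename $v$ as $p$ in every edge.

The *signature* of a network $N$ with node set $X$ and terminal set $Y\subseteq X$ is

$$\sigma_Y(N)=\Big(\prod_{v\in X-Y}\partial_v\Big)\prod_{ij\in N}(1+w_{ij}x_{ij}).$$

A *grove* is a spanning forest in which every component meets $Y$. The coefficient of a partition $\pi$ in $\sigma_Y(N)$ is the total weight of the groves that induce $\pi$ on $Y$. By (3), signatures multiply when networks share only terminals.

For distinct $a,b,c,d$, define the symmetric expression

$$R_{abcd}=x_{ab}x_{cd}+x_{ac}x_{bd}+x_{ad}x_{bc}-x_{abc}-x_{abd}-x_{acd}-x_{bcd}.$$

This is the relation of Kenyon and Wilson. Let $\mathcal I(X)$ be the ideal generated by these elements.

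**Lemma 1** *For distinct nodes $a,b,c,d,p,q$:*

*(i) $\partial_aR_{abcd}=0$;*

*(ii) $x_{ab}R_{abcd}=0$;*

*(iii) $\partial_a\partial_b(R_{abcd}R_{abpq})=2R_{cdpq}$.*

*Moreover, $\partial_v\mathcal I(X)\subseteq\mathcal I(X-v)$ for every $v$.*

*Proof.* In (i), the positive terms give $x_{cd}+x_{bd}+x_{bc}$, and the negative terms give its negative. In (ii), two terms give $x_{abcd}$, two give $-x_{abcd}$, and the others vanish.

For (iii), expand the second factor. By (ii), only

$$x_{ap}x_{bq}+x_{aq}x_{bp}-x_{apq}-x_{bpq}$$

can contribute. The last two terms omit $b$ and $a$, respectively, so they contribute zero by (i) and (3). Each of the first two contributes $R_{cdpq}$ by contraction.

Finally, $\mathcal I(X)$ is spanned by products $\rho R$ of a partition and a generator. If $v$ is a singleton of $\rho$, then $\partial_v(\rho R)=\rho\,\partial_vR=0$. Otherwise write $\rho=x_{vp}\rho'$ with $\rho'\in\mathcal A(X-v)$. Then $\partial_v(\rho R)=\rho'\,R|_{v\to p}$. The last factor is a generator, unless two of its indices coincide, in which case it is zero by (ii). □

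**Lemma 2** *Let $v\notin Y$, and let $u_i$, $i\in Y$, have sum $W\ne0$. Then*

$$\partial_v\prod_{i\in Y}(1+u_ix_{vi})\equiv W\prod_{i<j}\Big(1+\frac{u_iu_j}{W}x_{ij}\Big)\pmod{\mathcal I(Y)}.$$

*Proof.* Put $\zeta_v=-1$ and $\zeta_i=u_i/W$, so the entries of $\zeta$ sum to zero. Let $\theta=-\sum\zeta_i\zeta_jx_{ij}$, summed over unordered pairs in $Y\cup\{v\}$. The coefficient of $x_{abc}$ in $\theta^2$ is

$$2\zeta_a\zeta_b\zeta_c(\zeta_a+\zeta_b+\zeta_c)=-2\sum_{d\notin\{a,b,c\}}\zeta_a\zeta_b\zeta_c\zeta_d.$$

The coefficient of $x_{ab}x_{cd}$ is $2\zeta_a\zeta_b\zeta_c\zeta_d$. Hence

$$\theta^2=2\sum_{\{a,b,c,d\}}\zeta_a\zeta_b\zeta_c\zeta_d\,R_{abcd}\in\mathcal I(Y\cup\{v\}).$$

Let $\Pi$ be the product on the right side of the lemma. We have $1+ux_{ij}=\exp(ux_{ij})$ and

$$W\theta=\sum_i u_ix_{vi}-\sum_{i<j}\frac{u_iu_j}{W}x_{ij}.$$

Therefore $\prod_i(1+u_ix_{vi})=\exp(W\theta)\,\Pi\equiv(1+W\theta)\,\Pi$. Apply $\partial_v$, using $\partial_v(1+W\theta)=W$ and the last part of Lemma 1. □

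### 4.3 Algorithm for Balanced Features

Let $\pi(T)$ be the partition of $K_0$ induced by $T$ after the edges $T[K]$ are removed. Let $\top$ be the partition of $K_0$ with one block. For a set $E$ of edges inside $K$, the pair $(E,\pi)$ equals $(T[K],\pi(T))$ for some tree $T$ exactly when $[E]\pi=\top$.

**Lemma 3** *A path feature $f$ is balanced if and only if both of the following hold.*

*(i) $f(T)$ depends only on $E=T[K]$ and $\pi=\pi(T)$, say $f(T)=\varphi_E(\pi)$.*

*(ii) Set $\varphi_E(\pi)=0$ when $[E]\pi\neq\top$, and extend $\varphi_E$ linearly. Then every $\varphi_E$ vanishes on $\mathcal I(K_0)$.*

*Proof.* Suppose $f$ is balanced. Take a standard tree in which two boundaries $A,B$ share a node $s$, and let $a,b$ be their hubs. Delete the edges $as$ and $bs$, and attach free leaves $c,d$ to $s$. This is a test.

Both trees on the left of (2) have the original trace. In both trees on the right, $A$ and $B$ are replaced by $A\cup B$. Thus merging two intersecting boundaries preserves $f$. After all possible merges, the boundaries are the nonsingleton blocks of $\pi(T)$. This proves (i).

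For (ii), consider $\rho R_{ijkl}$ with $\rho$ a partition. Each of its seven terms has value zero under $\varphi_E$ unless $[E]\rho$ is a partition with exactly three blocks, each meeting $\{i,j,k,l\}$. In that case, assume by symmetry that $k,l$ share a block.

Form a test $F$ from $E$, a hub for each nonsingleton block of $\rho$, and free leaves $a,b,c,d$ attached to $i,j,k,l$. The three terms of $R_{ijkl}$ that join $k$ to $l$ have value zero. The other four correspond to the trees in (2). So $\varphi_E(\rho R_{ijkl})=\Delta_f(F)=0$.

Conversely, assume (i) and (ii). For a test $F$, put $E=F[K]$ and let $\partial$ eliminate all free nodes. Then

$$\Delta_f(F)=\varphi_E\big(\partial([F-E]\,R_{abcd})\big),$$

which is zero by Lemma 1. □

Balance is therefore a finite system of linear conditions on the table of $f$.

Now let $f$ be balanced, and let $N$ be the input network with the edges inside $K$ removed. Every spanning tree splits uniquely into its edges inside $K$ and a grove of $N$. Hence

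$$Z_f=\sum_E w(E)\,\varphi_E\big(\sigma_{K_0}(N)\big).\tag{4}$$

By Lemma 3, we need the signature only modulo $\mathcal I(K_0)$.

**Algorithm 1** Posterior of a balanced path feature.

(a) Let $\ell_{ij}$ be the weights of $N$, and set $C=1$.

(b) For each free node $v$ in turn, compute $W=\sum_i\ell_{vi}$ and multiply $C$ by $W$. Add $\ell_{vi}\ell_{vj}/W$ to $\ell_{ij}$ for all pairs of other remaining nodes. Delete $v$.

(c) Evaluate (4) with the signature replaced by $C\prod_{i<j}(1+\ell_{ij}x_{ij})$, where $i,j$ range over $K_0$.

(d) Divide by the result of step (c) for the constant feature $1$.

Correctness follows from Lemmas 1–3. Every pivot satisfies $W\ge\ell_{v0}\ge1$. Step (b) takes $O(n^3)$ operations, and the number of operations in (c) and (d) depends only on $|K|$. Step (b) is Gaussian elimination on the Laplacian, so all numbers have polynomial bit length (Edmonds, 1967).

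### 4.4 Hardness of Unbalanced Features

Counting Hamiltonian paths in undirected graphs is #P-complete (Valiant, 1979; Liśkiewicz et al., 2003). By summing over endpoints, the problem remains #P-hard when the endpoints are given. Let $H$ be a connected simple graph with $\nu\ge3$ vertices and $m$ edges. Let $h$ be its number of Hamiltonian paths between distinct vertices $y$ and $z$.

We build a network $N_H$ as follows. For each vertex $v$ of $H$, take two nodes $v,v'$. For each edge $uv$, take two further nodes. Join the first to $u,u',v,v'$ by edges of weight $1$, and join the second to the same four nodes by edges of weight $-1$. The terminals are $y,y',z,z'$.

**Lemma 4** *The signature of $N_H$ is*

$$\kappa\,h\,R_{yy'zz'},\qquad\text{where }\kappa=(-16)^{m-\nu+1}\,2^{2\nu-3}.$$

*Proof.* First consider the two nodes added for one edge $uv$. Let $e_k$ be the sum of $x_S$ over the $k$-element subsets $S$ of $\{u,u',v,v'\}$. Eliminating the two nodes gives

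$$(4+e_2+e_3+e_4)(-4+e_2-e_3+e_4)=(e_2+e_4)^2-(4+e_3)^2.$$

The element $e_k$ has degree $k-1$, and degrees above three vanish on four nodes. So this equals $e_2^2-16-8e_3$. Each of the three pairings occurs twice in $e_2^2$, and each triple occurs six times. The result is therefore $-16+2R_{uu'vv'}$.

Let $\partial$ eliminate $v$ and $v'$ for all $v\notin\{y,z\}$. Expanding the product over the edges of $H$, the signature is

$$\sum_{J\subseteq E(H)}(-16)^{m-|J|}\,2^{|J|}\;\partial\prod_{uv\in J}R_{uu'vv'}.$$

We distinguish three cases.

**Case 1: $J$ contains a cycle.** If the cycle has length $k$, its factors have total degree $2k$ and involve only $2k$ nodes. Their product is zero.

**Case 2: some $v\notin\{y,z\}$ has degree at most one in $J$.** Then $\partial_v$ annihilates the product, by (3) and Lemma 1(i).

**Case 3: neither occurs.** Every component of $J$ with an edge is a tree whose leaves lie in $\{y,z\}$, so it is a path from $y$ to $z$. Every vertex outside $\{y,z\}$ lies in such a component, and there is at least one such vertex. Thus $J$ is a Hamiltonian path. Applying Lemma 1(iii) at its $\nu-2$ interior vertices gives $2^{\nu-2}R_{yy'zz'}$.

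There are $h$ sets $J$ in Case 3, each with $\nu-1$ edges. □

Now fix a test $F$ with $\Delta_f(F)\ne0$. Give its edges weight $1$, and identify $a,b,c,d$ with the terminals of $N_H$. Call the resulting network $M$. All nodes of $N_H$ are free in $M$.

**Lemma 5** $Z_f(M)=\kappa\,h\,\Delta_f(F)$.

*Proof.* A spanning tree of $M$ is the union of an edge set $F'\subseteq F$ and a grove of $N_H$. Whether such a union is a spanning tree depends only on $F'$ and the grove's partition of $\{a,b,c,d\}$. Since the grove contains only free nodes, the same is true of the trace. We may therefore group the groves by their partitions and use Lemma 4.

Only the seven partitions in $R_{abcd}$ have nonzero total weight. Each has degree two, and $F$ has three components, so $F'=F$. The three partitions that join $c$ to $d$ create a cycle. The other four give $\Delta_f(F)$. □

The network $M$ is not yet a valid input. Some of its weights are negative, and some weights $w_{0v}$ are $0$ instead of $1$.

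**Root weights.** For each node $v\neq0$ with $w_{0v}=0$, set $w_{0v}=1$ and add a free node $p$ with $w_{0p}=1$ and $w_{vp}=-\frac12$. A spanning tree uses one or two edges of the triangle on $0,v,p$, and it must cover $p$.

Fix its edges outside this triangle. The three two-edge choices give the same trace, and their weights sum to $1-\frac12-\frac12=0$. The two one-edge choices make $p$ a leaf, and their weights sum to $\frac12$. Each such modification therefore multiplies $Z_f$ by $\frac12$.

**Signs.** Let $n$ be the number of nodes other than $0$ in the modified network. Add $\lambda$ to $w_{ij}$ for every pair $i,j\ne0$, counting absent edges as having weight zero. Then $Z_f$ is a polynomial in $\lambda$ of degree less than $n$. For $\lambda=2,\dots,n+1$, all weights are positive and symmetric, so $B_j(\emptyset)=1$ and $B_j(\{i\})=w_{ij}+\lambda$ define a valid input.

The posteriors of these $n$ inputs determine the polynomial through (1). Its value at $\lambda=0$ gives $Z_f(M)$, and Lemma 5 gives $h$. Together with Algorithm 1, this proves our main result.

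**Theorem 1** *Let $f$ be a fixed path feature, and consider modular posteriors over forests that respect Markov equivalence.*

*(1) If $f$ is balanced, $P(f\mid D)$ can be computed in $O(n^3)$ arithmetic operations and in polynomial time.*

*(2) Otherwise, computing $P(f\mid D)$ is #P-hard, even when every forest has positive posterior probability.*

### 4.5 Ancestor Relations and $s\rightsquigarrow p\rightsquigarrow t$ Relations

For the usual kinds of feature, the criterion takes a simple form.

**Corollary 1** *In the setting of Theorem 1:*

*(a) Every function of the directed edges within $K$ is tractable.*

*(b) A Boolean combination of ancestor relations and d-separation statements is #P-hard unless it is constant on forests.*

*(c) A conjunction of edges and ancestor relations that holds in some forest is tractable if its ancestor relations all follow from its edges by transitivity. Otherwise it is #P-hard.*

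*Proof.* (a) Orient the four trees of a test away from $0$. The component of $F$ containing $0$ has the same orientation in all four, and so do the components of $a$ and $b$. If the component of $c,d$ does not contain $0$, then on each side of (2) it is entered once at $c$ and once at $d$. Thus (2) holds.

(b) Subdividing every edge of a tree preserves such a feature. It also gives $T[K]=\emptyset$ and $\pi(T)=\top$. If the feature is balanced, Lemma 3(i) makes it constant.

(c) The first claim follows from (a). For the second, let $s\rightsquigarrow t$ be a required relation that does not follow from the required edges. Take a satisfying tree and subdivide twice every edge that is not required.

The path from $0$ to $t$ now has an edge $ac$ with free ends before $s$, and an edge $db$ with free ends after $s$, in the order $a,c,s,d,b$. Deleting these two edges gives a test. The left side of (2) is at least one. In both trees on the right, the path from $0$ to $t$ avoids $s$, so the right side is zero. □

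Thus $s\rightsquigarrow t$ and $s\rightsquigarrow p\rightsquigarrow t$ are #P-hard. So is the posterior probability that $s$ and $t$ are d-separated by the empty set.

The boundary is not the one between modular and non-modular features. For distinct $u,v,t$, consider the event

$$(u\to v\ \text{ and }\ v\rightsquigarrow t)\quad\text{or}\quad(v\to u\ \text{ and not }\ u\rightsquigarrow t).$$

Its indicator is that of $v\to u$ plus the signed use of the edge $uv$ by the path from $0$ to $t$. The mean of the latter is Kirchhoff's current, and it is balanced.

To check this, note that the path uses the components of $a$ and $b$ in the same way in all four trees. If it connects those two components, its crossings of the third component cancel on the left of (2) and are absent on the right. If exactly one of its ends lies in the third component, it leaves that component once at $c$ and once at $d$ on each side. In the remaining cases the four paths coincide.

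## 5 APPLICATIONS

### 5.1 The Uniform Prior and Observational Data

The reduction in Section 4.4 chooses the local scores freely. For ancestor relations, they can instead come from data, using the BDeu score with equivalent sample size one (Heckerman et al., 1995).

**Theorem 2** *Let $f$ be a fixed Boolean combination of ancestor relations that is not constant on forests. Given a complete observational data set over binary variables, computing $P(f\mid D)$ is #P-hard under the uniform prior over forests and the BDeu score with equivalent sample size one.*

*Proof.* For a connected simple graph $\Lambda$ containing $K$, let $U(\Lambda)$ count the rooted spanning trees of $\Lambda$ that satisfy $f$.

**Step 1: $U$ is #P-hard.** By the proof of Corollary 1(b), some test fails. Rename its node $0$ as a free node $r$, and attach a new leaf $0$ to $r$. Ancestor relations within $K$ are unchanged, so the test still fails. Build $M$ from this test.

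Let $g(\lambda)$ be $Z_f(M)$ with the weights of the $4m$ negative edges replaced by $\lambda$. Let $M_j$ be the unweighted graph obtained by replacing each negative edge $uv$ with $j$ internally disjoint paths of length two. These paths have signature

$$(2+x_{uv})^j=2^j\big(1+\tfrac j2x_{uv}\big),$$

and all their nodes are free. As in Lemma 5, $Z_f(M_j)=2^{4mj}g(j/2)$. The values for $j=1,\dots,4m+1$ determine $g(-1)$ and hence $h$.

Put $\Lambda=M_j-0$, and let $\Lambda^+$ be $\Lambda$ with a new free leaf attached to $r$. Both graphs are connected and simple. Separating the trees rooted at the new leaf gives $Z_f(M_j)=U(\Lambda^+)-U(\Lambda)$.

**Step 2: encoding $\Lambda$ in data.** Let $\Lambda$ have $n\geq2$ nodes and $L$ edges. Choose $k$ with $n<2^k\le2n$, and give the nodes distinct nonzero vectors $\xi_i\in\mathbb F_2^k$. Let $\delta$ be a positive multiple of $2^{k-2}$.

For each edge $uv$, with its ends in a fixed order, and each $\eta\in\mathbb F_2^k$, include $\delta/2^{k-2}$ copies of the following record. Every variable $i\ne v$ has value $\langle\xi_i,\eta\rangle$, and $v$ has value $\langle\xi_u,\eta\rangle$.

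In the records for $uv$, the pair $u,v$ takes each of the values $00$ and $11$ exactly $2\delta$ times. Every other pair takes each of its four values $\delta$ times. The sample size is $S=4L\delta$. A non-edge of $\Lambda$ has four cell counts equal to $L\delta$. An edge has two cell counts $L\delta+\delta$ and two cell counts $L\delta-\delta$.

For a pair with cell counts $N_1,\dots,N_4$ and these uniform margins, the BDeu weight is

$$\frac{\Gamma(1+S)\,\Gamma(\frac12)^4}{\Gamma(\frac12+\frac S2)^4}\prod_{i=1}^4\frac{\Gamma(\frac14+N_i)}{\Gamma(\frac14)}.$$

This is a rational number computable in time polynomial in $S$. All edges of $\Lambda$ have a common weight $w^+$, and all non-edges have a common weight $w^-$. Stirling's formula gives $w^-=\Theta(S^{-1/2})$. With $\mu=L\delta+\frac14$,

$$\frac{w^+}{w^-}=\prod_{i=0}^{\delta-1}\Big(\frac{\mu+i}{\mu-\delta+i}\Big)^2\ge\Big(1+\frac1L\Big)^{2\delta}\ge4^{\delta/L}.$$

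We can therefore choose $\delta$ polynomial in $n$ so that $w^+\ge3(n+1)^n\max(1,w^-)$.

A forest whose skeleton is a spanning tree of $\Lambda$ has weight $(w^+)^{n-1}$. Every other forest has weight at most $(w^+)^{n-2}\max(1,w^-)$. There are $(n+1)^{n-1}$ forests, so

$$U(\Lambda)\le \frac{Z_f}{(w^+)^{n-1}}\le U(\Lambda)+\frac13 .$$

Rounding recovers $U(\Lambda)$ from the posterior. □

For $f=(s\rightsquigarrow t)$, Step 1 shows that counting the spanning trees of a simple graph whose path from $r$ to $t$ visits $s$ is #P-hard. In a uniform spanning tree, this path is a loop-erased random walk (Pemantle, 1991). So the visiting probabilities that Kenyon and Wilson (2015) computed on planar lattices are #P-hard on general graphs.

### 5.2 Approximation With and Without Markov Equivalence

Sampling trees (Wilson, 1996) approximates any Boolean feature to small additive error. Small posteriors call for relative error, and here Markov equivalence matters.

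We use a theorem from two recent preprints (OpenAI, 2026; Chen and Liu, 2026, Theorem 1.2): *the number of common bases of two matroids given by independence oracles has a fully polynomial randomized approximation scheme (FPRAS).* Only part (a) below depends on it.

**Theorem 3** *Consider modular posteriors over forests.*

*(a) Under Markov equivalence, $P(s\rightsquigarrow t\mid D)$ has an FPRAS.*

*(b) Without Markov equivalence, approximating it within a factor $2^n$ is NP-hard.*

*Proof.* (a) Scale all weights, including the $w_{0i}$, to integers, and delete edges of weight zero. Let $Z_e$ be the weight of the trees whose path from $0$ to $t$ uses $e$. Then $Z_{s\rightsquigarrow t}=\frac12\sum_{e\ni s}Z_e$, so it suffices to approximate each $Z_e$.

A tree $T$ containing $e$ is counted by $Z_e$ exactly when $T-e$ separates $0$ from $t$. Delete $e$ from the network. Form one graph by identifying the ends of $e$, and another by identifying $0$ with $t$. Then $Z_e/w_e$ is the weight of the edge sets that are spanning trees of both graphs. This is zero if either graph is disconnected. Otherwise it is a weighted count of common bases of two graphic matroids $\mathcal M_1,\mathcal M_2$.

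We remove the weights with a device familiar from the permanent (see Jerrum et al., 2004). For each element $g$, use the binary expansion of $w_g$ to build an acyclic multigraph of size $O(1+\log w_g)$ with exactly $w_g$ directed paths from a source to a sink. Form a bipartite graph with an edge $v^Lv^R$ for each node $v$ and an edge $u^Lv^R$ for each arc $u\to v$. It has one perfect matching. After deleting the right copy of the source and the left copy of the sink, it has $w_g$ perfect matchings.

Replace $g$ by $g_1$ in $\mathcal M_1$ and by $g_2$ in $\mathcal M_2$. Regard $g_1$ as incident to the right copy of the source, and $g_2$ as incident to the left copy of the sink. Extend $\mathcal M_1$ by the partition matroid that selects one element at each left node. Extend $\mathcal M_2$ likewise for the right nodes.

Each bipartite graph has equally many left and right nodes, so a common basis contains $g_1$ exactly when it contains $g_2$. The number of common bases is therefore the required weighted count, and the cited FPRAS applies.

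(b) Deciding whether a digraph has a simple path from $r$ through $s$ to $t$ is NP-complete (Fortune et al., 1980). We may assume that no arc enters $r$ and that every node is reachable from $r$. Every simple path from $r$ then extends to a spanning tree directed away from $r$.

Set $B_j(\emptyset)=1$. Set $B_j(\{i\})=Q$ if $i\to j$ is an arc, and $0$ otherwise. Spanning trees directed away from $r$ have weight $Q^{n-1}$, and all other forests have weight at most $Q^{n-2}$. The posterior is at least $(n+1)^{-n}$ if the path exists, and at most $(n+1)^n/Q$ otherwise. Take $Q=2\cdot4^n(n+1)^{2n}$. □

### 5.3 A Converse to the Theorem of Kenyon and Wilson

The same construction classifies linear combinations of grove counts.

**Theorem 4** *Fix a terminal set $Y$ and a linear map $\psi:\mathcal A(Y)\to\mathbb Q$. For networks $N$ with positive weights, $\psi(\sigma_Y(N))$ is computable in polynomial time if $\psi$ vanishes on $\mathcal I(Y)$. Otherwise it is #P-hard.*

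*Proof.* In the first case, eliminate the nonterminals by Lemma 2. If one of them becomes isolated, the answer is zero.

In the second case, choose a partition $\rho$ and terminals $a,b,c,d$ with $\psi(\rho R_{abcd})\ne0$. Attach $N_H$ at $a,b,c,d$. Write $\rho$ as a product of factors $x_{ij}$. For each factor, add a path of length two from $i$ to $j$ with weights $1$ and $-1$, which has signature $-x_{ij}$. The whole network has signature $\pm\kappa h\,\rho R_{abcd}$, so its value under $\psi$ determines $h$. Replace the weight $-1$ by a variable and interpolate from positive values. □

## 6 SUMMARY

We have classified the path features of Bayesian forests under scores and priors that respect Markov equivalence. Features satisfying the exchange identity are computed by Gaussian elimination, and all others are #P-hard. Unless $\mathrm{FP}=\#\mathrm{P}$, ancestor relations are therefore strictly harder than edges, already for the uniform prior over forests and binary observational data.

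The reduction uses nonplanar graphs, and we have not classified restricted families of candidate edges. We also do not know which hard features beyond a single ancestor relation admit an FPRAS. The relation $s\rightsquigarrow p\rightsquigarrow t$ is a natural next case.

## References

[1] S. Caracciolo, A. D. Sokal, and A. Sportiello. Grassmann integral representation for spanning hyperforests. *Journal of Physics A*, 40, 2007.

[2] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[3] Y. Chen, L. Meng, and J. Tian. Exact Bayesian learning of ancestor relations in Bayesian networks. In *AISTATS*, 2015.

[4] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

[5] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

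[6] J. Harviainen and M. Koivisto. Revisiting Bayesian network learning with small vertex cover. In *UAI*, 2023.

[7] D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20, 1995.

[8] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 2004.

[9] R. W. Kenyon and D. B. Wilson. Boundary partitions in trees and dimers. *Transactions of the AMS*, 363, 2011.

[10] R. W. Kenyon and D. B. Wilson. Spanning trees of graphs on surfaces and the intensity of loop-erased random walk on planar graphs. *Journal of the AMS*, 28, 2015.

[11] M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. In *SWAT*, 2020.

[12] M. Liśkiewicz, M. Ogihara, and S. Toda. The complexity of counting self-avoiding walks in subgraphs of two-dimensional grids and hypercubes. *Theoretical Computer Science*, 304, 2003.

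[13] M. Meilă and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16, 2006.

[14] OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

[15] P. Parviainen and M. Koivisto. Ancestor relations in the presence of unobserved variables. In *ECML PKDD*, 2011.

[16] R. Pemantle. Choosing a spanning tree for the integer lattice uniformly. *Annals of Probability*, 19, 1991.

[17] J. Pensar, T. Talvitie, A. Hyttinen, and M. Koivisto. A Bayesian approach for estimating causal effects from observational data. In *AAAI*, 2020.

[18] J. S. Provan. The complexity of reliability computations in planar and acyclic graphs. *SIAM Journal on Computing*, 15, 1986.

[19] L. Schwaller, S. Robin, and M. Stumpf. Closed-form Bayesian inference of graphical model structures by averaging over trees. *Journal de la Société Française de Statistique*, 160(2), 2019.

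[20] J. Tian and R. He. Computing posterior probabilities of structural features in Bayesian networks. In *UAI*, 2009.

[21] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8, 1979.

[22] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

[23] D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.
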